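\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ind}{\mathbf{1}}

\title{Geometric GAN Inside the Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric GAN of Lim and Ye trains a discriminator with the hinge loss and a generator with a linear loss. Their main theorem says that, at every Nash equilibrium, the generator reproduces the data distribution and the discriminator cost is $2$. The original proof computes the optimal discriminator point by point and then studies an equality case. We show that both steps can be removed. Comparing the equilibrium discriminator with the indicator of an arbitrary set gives a single chain of inequalities, from which both conclusions can be read off. The proof uses no lemmas, no case analysis and no densities.
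\end{abstract}

\section{Introduction}

A generative adversarial net (GAN) \cite{gan} learns a distribution through a game between a generator $g$ and a discriminator $D$. In the geometric GAN of Lim and Ye \cite{limye}, the discriminator is a soft-margin support vector machine (SVM). In the large sample limit, $D$ and $g$ respectively minimize
\begin{align}
R(D,g)&=E_{P}[1-D]_+ + E_{P_g}[1+D]_+, \label{eq:R}\\
L(D,g)&=-E_{P_g}D, \label{eq:L}
\end{align}
where $P$ is the data distribution, $P_g$ is the distribution of the generated samples, and $[t]_+=\max\{0,t\}$ is applied before the expectation. Theorem~3.1 of \cite{limye} states that every Nash equilibrium $(D^*,g^*)$ satisfies $P_{g^*}=P$ and $R(D^*,g^*)=2$.

Here we prove this theorem without solving either player's optimization problem. Specifically, with $Q=P_{g^*}$, every measurable set $A$ satisfies
\[
2\;\le\; E_P(1-D^*)+E_Q(1+D^*)\;\le\; R(D^*,g^*)\;\le\; R(\ind_A,g^*)\;=\;2-P(A)+Q(A).
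\]
The three inequalities express three observations:
\begin{itemize}
\item {\bf The generator could copy the data}, so its samples score at least as high on average as the true ones.
\item {\bf The hinge lies above its linear part}, that is, $t\le[t]_+$.
\item {\bf The discriminator could play $\ind_A$}, which stays inside the margin, where the cost is linear.
\end{itemize}
The empty set gives the value $2$, and a set together with its complement gives $P(A)=Q(A)$. Apart from a check that the expectations are finite, this is the whole proof.

\section{Related Approaches}

To identify what is simplified, we first review the existing argument.

\subsection{Proofs through the optimal discriminator}

The proof in \cite[Appendix B]{limye} is adapted from the energy-based GAN (EBGAN) of Zhao et al.\ \cite{ebgan}. It works with densities $p,q$ of $P,Q$ and has four steps:
\begin{enumerate}
\item A scalar lemma minimizes $\alpha[1-y]_++\beta[1+y]_+$, treating three ranges of $y$ and the two orderings of $\alpha$ and $\beta$.
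\item The sample space is split according to the sign of $p-q$, and the pointwise minima are integrated to obtain $R(D^*,g^*)=2+2\int_{\{p\le q\}}(p-q)\le2$.
\item A comparison with the ideal generator and a second scalar lemma give $R(D^*,g^*)\ge2$.
\item The equality case of step 2 gives $p=q$, by reference to \cite{ebgan}.
\end{enumerate}
Steps 1 and 2 establish the classical relation between the minimal hinge risk and the total variation distance \cite{nwj}; see \cite{kgan} for its use in GANs and \cite{wgan} for the EBGAN version. Quoting that relation shortens the text, but only moves those steps elsewhere. The general criteria of Dong and Yang \cite{dong} also rest on pointwise optimization, and concern the zero-sum game instead of the pair \eqref{eq:R}, \eqref{eq:L}. We know of no earlier proof of the theorem that avoids determining the minimal hinge risk.

Our first two inequalities are a condensed form of step 3. The comparison with the ideal generator comes from \cite{ebgan,limye}, and $t\le[t]_+$ already appears in \cite{limye}. The saving is that steps 1, 2 and 4 are replaced by evaluating $R$ at $\ind_A$, a discriminator that is in general not optimal.

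\subsection{Linearization of the adversarial cost}

The closest precedent for our method is the generalized loss-sensitive GAN of Qi \cite[Section 6.2]{qi}. Qi observes that his consistency proof needs only that the cost dominates the identity function and agrees with it on $[0,\infty)$. We use the same two properties of the hinge. His game is different, since its hinge acts on pairs of samples with a data-dependent margin, and his result assumes a compactly supported Lipschitz data density. Similarly, Liu et al.\ \cite{liu} write zero-sum adversarial objectives as a mean difference minus a residual, and deduce moment matching for restricted discriminators. No result of these papers is needed below.

\section{Geometric GAN Inside the Margin}

\subsection{The game at the large sample limit}

Let $P$ and the $P_g$ be probability measures on a measurable space $\mathcal X$. As in the proof in \cite{limye}, a solution of the alternating minimization means a Nash equilibrium, that is, a pair $(D^*,g^*)$ such that
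\begin{align}
R(D^*,g^*)&\le R(D,g^*)\quad\text{for all }D, \label{eq:nashD}\\
L(D^*,g^*)&\le L(D^*,g)\quad\text{for all }g. \label{eq:nashG}
\end{align}
We work in the same nonparametric setting: $D$ ranges over the measurable functions $\mathcal X\to\mathbb R$, and some generator $g_0$ has $P_{g_0}=P$. Lim and Ye use the first convention when they minimize over $D$ pointwise, and the second when they substitute the data density into \eqref{eq:nashG}. Appendix~\ref{ap:variants} shows that our argument also works with only the one comparison discriminator that they use.

\subsection{Equilibria of geometric GAN}

Say that $D$ lies \emph{inside the margin} if $|D|\le1$ everywhere. Then $1-D$ and $1+D$ are nonnegative, so
\begin{equation}\label{eq:inside}
R(D,g)=2-E_PD+E_{P_g}D .
\end{equation}
Geometrically, every sample lies between the two margin boundaries, and the SVM cost reduces to a difference of means. Indicators lie inside the margin, and their means determine a distribution. This leads to the theorem.

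\begin{theorem}[Lim and Ye]\label{thm:main}
If $(D^*,g^*)$ satisfies \eqref{eq:nashD} and \eqref{eq:nashG}, then $P_{g^*}=P$ and $R(D^*,g^*)=2$. In particular, when the two distributions have densities, these agree almost everywhere.
\end{theorem}
\begin{proof}
The full proof is in Appendix~\ref{ap:proof}.
\end{proof}

Since no densities are required, the argument applies directly to the following example from \cite{wgan}, which \cite{limye} treats by a separate calculation with linear discriminators.

\begin{example}[Parallel lines]
For $\theta\in\mathbb R$, let $P_{g_\theta}$ be uniform on $\{\theta\}\times[0,1]\subset\mathbb R^2$, and let $P=P_{g_0}$. If $\theta\ne0$, the set $A=\{0\}\times[0,1]$ gives $R(\ind_A,g_\theta)=1<2$, so $g_\theta$ belongs to no equilibrium. On the other hand, $(0,g_0)$ is an equilibrium. Indeed, $L(0,g)=0$ for every $g$, and $[1-t]_++[1+t]_+\ge2$ gives $R(D,g_0)\ge2=R(0,g_0)$ for every $D$.
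\end{example}

\section{Conclusion}

The equilibrium theorem for geometric GAN does not depend on the form of the optimal discriminator. Optimality of the generator keeps the discriminator cost at or above $2$, while any set with more true than generated mass would let the discriminator go below $2$. Like the original, this argument describes the equilibria and makes no claim that the training iterates reach one.

\appendix

\section{Proof for Theorem~\ref{thm:main}}\label{ap:proof}

\begin{proof}
Write $Q=P_{g^*}$. We first note that
\begin{equation}\label{eq:means}
-1\le E_PD^*\le E_QD^*\le1 .
\end{equation}
Indeed, both hinge terms of $R(D^*,g^*)$ are at most $R(0,g^*)=2$ by \eqref{eq:nashD}. Since $t\le[t]_+$, the two means exist and obey the outer bounds. The middle inequality is \eqref{eq:nashG} with $g=g_0$. In particular, both means are finite.

For any measurable $A\subseteq\mathcal X$, apply in turn \eqref{eq:means}, $t\le[t]_+$, \eqref{eq:nashD} and \eqref{eq:inside}:
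\begin{equation}\label{eq:chain}
2\le E_P(1-D^*)+E_Q(1+D^*)\le R(D^*,g^*)\le R(\ind_A,g^*)=2-P(A)+Q(A).
\end{equation}
Taking $A=\emptyset$ gives $R(D^*,g^*)=2$. Moreover, $P(A)\le Q(A)$ for every $A$, and the same inequality for the complement of $A$ gives $P(A)\ge Q(A)$. Hence $P=Q$.
\end{proof}

\section{Variants of the argument}\label{ap:variants}

This appendix is not needed for Theorem~\ref{thm:main}. Suppose that $D$ is restricted to a class $\mathcal D$, and that \eqref{eq:nashD} and \eqref{eq:nashG} hold only after adding $\varepsilon_D\ge0$ and $\varepsilon_G\ge0$ to their right-hand sides. Assume that $g_0$ is still available and that $D^*$ is integrable under $P$ and $Q=P_{g^*}$. For every $D\in\mathcal D$ inside the margin, the steps of \eqref{eq:chain} give
\begin{equation}\label{eq:general}
2-\varepsilon_G\le E_P(1-D^*)+E_Q(1+D^*)\le R(D^*,g^*)\le 2-E_PD+E_QD+\varepsilon_D .
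\end{equation}

\subsection{A single comparison discriminator}

Let $\varepsilon_D=\varepsilon_G=0$, and let $P,Q$ have densities $p,q$. The proof in \cite{limye} uses the discriminator equal to $1$ on $\{p>q\}$ and $-1$ elsewhere. If this one function belongs to $\mathcal D$, then \eqref{eq:general} yields
\[
2\le R(D^*,g^*)\le2-\int|p-q| .
\]
Both conclusions of the theorem follow, with no need to show that this function is optimal.

\subsection{Approximate equilibria}

If $\mathcal D$ contains all measurable functions, taking $D=\pm(2\cdot\ind_A-1)$ in \eqref{eq:general} gives
\[
\sup_A|P(A)-Q(A)|\le\frac{\varepsilon_D+\varepsilon_G}{2},
\]
and taking $D=0$ gives $2-\varepsilon_G\le R(D^*,g^*)\le2+\varepsilon_D$.

\end{document}
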